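\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bl}{\mathsf{b}}

\begin{document}

\title{The Minimax Redundancy of Markov Random Fields over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the leading term of the minimax redundancy for the family of all translation-invariant nearest-neighbor Markov random fields on an $L\times L$ torus, when the alphabet size $k$ is fixed and sufficiently large and $L$ is a power of two. With $n=L^2$ pixels and $d=(k-1)(2k-1)$ unrestricted real parameters, both the average and the worst-case minimax redundancy equal
\[
\frac{d^2}{d+1}\log n+O(\log\log n),
\]
in place of the $\frac d2\log n$ known for Markov chains. The upper bound is attained by a two-stage code and holds for every alphabet and side length. We also show, for every alphabet and with no mixing assumption, that the redundancy is $\frac d2\log n+O(1)$ when the parameters are confined to a fixed cube, both in the minimax sense and for most sources.
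\end{abstract}

\section{Introduction}
A large share of stored data consists of images, each compressed separately and with little prior knowledge of its statistics. The encoder then has to pay for learning the source. For sequences this cost is well understood. We study it for the basic two-dimensional model, the Markov random field.

Let $\mc A=\{0,\dots,k-1\}$ with $k\ge2$. An \emph{image} $x$ assigns a letter of $\mc A$ to each of the $n=L^2$ pixels of the torus $(\mathbb Z/L\mathbb Z)^2$, where $L\ge3$. A length function $l_n$ is a real function on images that satisfies Kraft's inequality. Logarithms are to base $2$. For a family of sources $\mu_\theta$, the expected redundancy is
\[
R_n(l_n,\theta)=\mb E_\theta\big[l_n(X)+\log\mu_\theta(X)\big].
\]
The average and the worst-case minimax redundancies are
\[
\bar R_n=\inf_{l_n}\sup_\theta R_n(l_n,\theta),\qquad
R_n^*=\inf_{l_n}\sup_{\theta,x}\big[l_n(x)+\log\mu_\theta(x)\big].
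\]

For regular families with $d$ parameters, both grow as $\frac d2\log n$. Rissanen showed that almost every source incurs this cost~\cite{Ris}, and Clarke and Barron found the constant term of $\bar R_n$~\cite{CB}. Beirami and Fekri~\cite{BF} studied the finite-length regime for smooth compact families. They concluded that $d$ largely determines the redundancy, that the minimax value describes most sources when $n$ and $d$ are large, and that two-stage codes lose little.

We ask which of these conclusions survive for Markov random fields. Two-stage codes remain optimal to first order over large alphabets. However, the minimax cost of $d$ parameters is then $\frac{d^2}{d+1}\log n$, almost twice the cost of most sources in any fixed cube of parameters.

Section~\ref{sec:back} reviews earlier work and states the problem. Section~\ref{sec:main} gives the results, and Section~\ref{sec:elab} discusses them. The proofs are in the appendices.

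\section{Background Review and Problem Statement}\label{sec:back}
The \emph{type} $T(x)$ of an image lists, for all nonzero letters $a,b$, the number of pixels equal to $a$ and the numbers of horizontal and of vertical edges that carry $(a,b)$. These counts determine those involving the letter $0$. Thus $T(x)\in\{0,\dots,n\}^d$, where
\[
d=(k-1)+2(k-1)^2=(k-1)(2k-1).
\]
Let $\mc P^d$ be the family
\begin{equation}\label{eq:model}
\mu_\theta(x)=2^{\langle\theta,T(x)\rangle-\psi(\theta)},\qquad\theta\in\mathbb R^d,
\end{equation}
where $\psi$ normalizes. It consists of all strictly positive Markov random fields with translation-invariant nearest-neighbor interactions. In one dimension the answer is classical~\cite{Dav,JS}.

\begin{fact}\label{fact:chain}
For the family of all first-order Markov chains on $k$ letters, which has $d=k(k-1)$ parameters, both minimax redundancies are $(1+o(1))\frac d2\log n$.
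\end{fact}

Our lower bounds start from the usual comparison with mutual information, as in~\cite{DMPW}.

\begin{fact}\label{fact:cap}
For every prior on $\theta$ and every $l_n$, the prior mean of $R_n(l_n,\theta)$ is at least $I(\theta;X)$.
\end{fact}

A \emph{two-stage code} fixes a finite set $\Phi$ of parameters and uses the length $\log|\Phi|-\max_{\phi\in\Phi}\log\mu_\phi(x)$. Let $R_n^{2p}$ be the least worst-case redundancy of such a code. Then $\bar R_n\le R_n^*\le R_n^{2p}$, and one parameter per type gives $R_n^{2p}\le d\log n+O(1)$.

Baryshnikov, Duda and Szpankowski~\cite{BDS} studied the number of types of Markov fields. This number does not determine the redundancy, as Fact~\ref{fact:chain} already shows for chains. The work closest to ours concerns the marginals of translation-invariant measures on $\mathbb Z^2$. Chazottes, Gambaudo, Hochman and Ugalde~\cite{CGHU} showed that, for large windows, every effective convex set is a linear image of a face of the set of marginals. Wang and Navascu\'es~\cite{WN} showed that the set of nearest-neighbor marginals is not semialgebraic for $k\ge2947$. These results show that tilings can produce curvature in the infinite-volume limit. A sharp redundancy bound needs curvature in all directions at once, at finite $n$, and down to the scale of a single count.

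Our problem is to find the coefficient of $\log n$ in $\bar R_n$ and $R_n^*$ for $\mc P^d$.

\section{Main Results on the Redundancy}\label{sec:main}
Throughout, $k$ is fixed as $n\to\infty$, and constants in $O(\cdot)$ may depend on $k$ and $d$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a constant $k_0$ such that, for every $k\ge k_0$ and for $L$ ranging over the powers of two, the family $\mc P^d$ satisfies
\[
\frac{d^2}{d+1}\log n-O(\log\log n)\le\bar R_n\le R_n^*\le R_n^{2p}\le\frac{d^2}{d+1}\log n+O(1).
\]
\end{theorem}

The upper bound needs neither restriction and makes no use of locality.

\begin{theorem}\label{thm:upper}
Let $d\ge2$, let $\mc X$ have at most $k^n$ elements, and let $T:\mc X\to\{0,\dots,n\}^d$ be arbitrary. Then the family~\eqref{eq:model} on $\mc X$ satisfies $R_n^{2p}\le\frac{d^2}{d+1}\log n+O(1)$, uniformly in $\mc X$ and $T$.
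\end{theorem}

Bounded interactions obey the classical law, even across phase transitions.

\begin{theorem}\label{thm:most}
Fix $k\ge2$ and $B>0$, and restrict $\mc P^d$ to $\theta\in[-B,B]^d$. There is a constant $C=C(k,B)$ such that the following holds for all $L\ge3$. A two-stage code has worst-case redundancy at most $\frac d2\log n+C$. Conversely, if $\theta$ is uniform on the cube, then for every $l_n$ and every real $t$,
\[
\mb P\Big[R_n(l_n,\theta)\le\frac d2\log n-t\Big]\le C\,2^{-t}.
\]
\end{theorem}

\section{Elaboration on the Results}\label{sec:elab}
\subsection{Most Sources versus the Minimax Redundancy}
With $t=\epsilon\frac d2\log n$, Theorem~\ref{thm:most} bounds the exceptional probability by $Cn^{-\epsilon d/2}$. This is the form of bound stated in~\cite{BF} for smooth families under Jeffreys' prior. For Markov chains, removing the restriction to a compact set leaves the leading term unchanged. In the setting of Theorem~\ref{thm:main}, it multiplies the leading term by $2d/(d+1)$.

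\subsection{Two-Stage Codes and the Origin of the Exponent}
Parameters of size about $B$ can be quantized with $O(n^{d/2}B^{(d-1)/2})$ points. Only $O(n^d/B)$ types call for larger parameters, because types are lattice points. The two counts balance at $B=n^{d/(d+1)}$, where both equal $n^{d^2/(d+1)}$.

Counting ground states cannot give this exponent. A lattice polytope in $[0,n]^d$ has only $O(n^{d(d-1)/(d+1)})$ vertices~\cite{And}, a bound attained by the integer hull of a ball~\cite{BL}. Our lower bound uses a whole layer of types near a paraboloid, together with exact control of the entropy of the corresponding images.

\subsection{Redundancy for Large Alphabets}
The lower bound designs interactions whose likely images carry out a computation. We use the simulation of machines by tilings~\cite{Rob}, and self-reference as in the tile sets of Durand, Romashchenko and Shen~\cite{DRS}. Three further devices keep all $d$ dimensions.
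\begin{enumerate}
\item The computation is masked so that it leaves no trace in the type. This resembles the masking of circuits in cryptography~\cite{ISW}.
\item Every pair of letters can be shown on command, including the pairs that break the rules of the computation.
\item The computation is repeated in small blocks, so that breaking a rule always costs more energy than it saves.
\end{enumerate}

The resulting $k_0$ is very large, and we have not computed it. The sources have parameters of order $n^{d/(d+1)}$. We do not determine the coefficient for small alphabets, for general $L$, or for other boundary conditions.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}
The following lemma is an anisotropic form of the approximation argument of Dudley~\cite{Dud}, written in Minty's coordinates~\cite{Min}.

\begin{lemma}\label{lem:minty}
The pairs $(p,q)\in\mathbb R^d\times\mathbb R^d$ with $|p_i|\le a_i$ and $|q_i|\le b_i$ can be split into at most $\prod_i(4\sqrt{a_ib_i}+2)$ classes, within each of which $\langle p-p',q-q'\rangle\le d/4$.
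\end{lemma}
\begin{IEEEproof}
Classify by the integer parts of $p_i\sqrt{b_i/a_i}+q_i\sqrt{a_i/b_i}$, and use $4\alpha\beta\le(\alpha+\beta)^2$ in each coordinate.
\end{IEEEproof}

For each value $t$ of $T$, choose $\theta_t$ so that $\lambda_t=\langle\theta_t,t\rangle-\psi(\theta_t)$ is within $1$ of its supremum and is at least its value at $\theta=0$. Then $-n\log k\le\lambda_t\le0$. The loss from using $\theta_t$ on type $t'$ is
\[
D(t,t')=\lambda_{t'}-\lambda_t-\langle\theta_t,t'-t\rangle\ge-1.
\]
It suffices to split the types into $O(n^{d^2/(d+1)})$ classes within which $D=O(1)$, and to put one $\theta_t$ from each class into $\Phi$. Let $B_0=n^{d/(d+1)}$.

For $\|\theta_t\|_\infty<1$, apply Lemma~\ref{lem:minty} to $(t,\theta_t)$ and use
\begin{equation}\label{eq:sym}
D(t,t')+D(t',t)=\langle\theta_t-\theta_{t'},t-t'\rangle.
\end{equation}
This gives $O(n^{d/2})$ classes. Split the other types into $2d$ groups by the position and sign of the largest coordinate of $\theta_t$. By symmetry, assume $\theta_{t,1}=\|\theta_t\|_\infty$.

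Always $\langle\theta_t,t'-t\rangle\le n\log k$. Hence two types with $\theta_{t,1}\ge B_0$ that agree in coordinates $2,\dots,d$ differ by at most $(n\log k)/B_0$. There are thus $O(n^d/B_0)$ such types, and each gets its own class.

Finally, let $B\le\theta_{t,1}<2B$, where $1\le B\le B_0$ is a power of two. Put
\[
c_t=B/\theta_{t,1}\in(\tfrac12,1],\qquad p_t=(-\lambda_t,t_2,\dots,t_d),\qquad q_t=c_t(1,\theta_{t,2},\dots,\theta_{t,d}).
\]
Then $c_tD(t,t')+c_{t'}D(t',t)=\langle p_t-p_{t'},q_t-q_{t'}\rangle$. Lemma~\ref{lem:minty} gives $O(n^{d/2}B^{(d-1)/2})$ classes. Summing over $B$, the total is $O(n^{d/2}B_0^{(d-1)/2}+n^d/B_0)=O(n^{d^2/(d+1)})$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:most}}
For the code, let $\theta_t$ maximize the likelihood over the cube, and apply Lemma~\ref{lem:minty} and~\eqref{eq:sym} to $(t,\theta_t)$.

For the converse we combine Besag's coding method~\cite{Bes} with the argument of~\cite{DMPW}. Choose $\lfloor L/3\rfloor^2$ disjoint $2\times2$ squares with no edges between them. Given all other pixels, the squares are independent.

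If $\xi\ne0$, then $\langle\xi,T\rangle$ is not constant over the fillings of one square. Otherwise second differences would show that all pair coefficients of $\xi$ vanish, and first differences would do the same for the letter coefficients. By compactness, the eigenvalues of the conditional covariance of $T$ lie in $[cn,Cn]$ for some $c>0$, uniformly over the cube and the conditioning.

So the conditional log-likelihood is strongly concave with modulus of order $n$, and its gradient at the true parameter has mean square $O(n)$. Its maximizer $\hat\theta$ over the cube therefore satisfies $\mb E_\theta|\hat\theta-\theta|^2=O(1/n)$.

Let $S$ be the set of $\theta$ in the cube with $R_n(l_n,\theta)\le\frac d2\log n-t$, and suppose it has positive volume. Take the uniform prior on $S$. Fact~\ref{fact:cap} and the Gaussian bound on the entropy of $\theta-\hat\theta$ give
\[
\tfrac d2\log n-t\ge I(\theta;X)\ge\log\operatorname{vol}S+\tfrac d2\log n-O(1).
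\]
Hence $\operatorname{vol}S=O(2^{-t})$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}
Only the lower bound remains. Here $C$ denotes absolute constants, while $O(\cdot)$ may depend on $k$.

We identify $T(x)$ with the two $k\times k$ matrices of horizontal and vertical pair counts. The unit vectors are $e^o_{ab}$, where $o$ is an orientation. Differences of types lie in the $d$-dimensional space $\mathbb V$ of pairs of matrices whose four marginals agree and sum to zero. For every affine function $\mc E$ of the type, the law proportional to $2^{-\mc E}$ belongs to $\mc P^d$.

The construction has three scales. A \emph{chip} has $w\times w$ pixels, a \emph{tile} has $P\times P$ chips, and a \emph{block} has $\ell\times\ell$ tiles. Steps 1--4 apply to an arbitrary deterministic one-tape machine $M$. They are effective in $(M,k)$ and succeed when $k$ is large in terms of $M$. Step 5 chooses $M$.

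\subsection*{Step 1: Tiles and Blocks}
Tiles and chips are squares with colored sides, and neighbors must agree on their common side. Distinct tiles may have the same colors. Let the tile set $\mc W$ consist of the following standard layers~\cite{Rob,DRS}.
\begin{enumerate}
\item Each tile records which of its sides are \emph{walls}. Walls continue straight: neighbors agree on their common side and on the two sides perpendicular to it. A \emph{block} is a fully tiled rectangle bounded by walls, with no wall inside.
\item A diagonal signal leaves the lower left corner of a block and must end in the upper right corner. Thus blocks are squares. We write $\ell$ for the side.
\item Each side of a block shows a padded word, and no other information crosses a wall. Wires along rows and columns, turning at the diagonal, copy the four words to the bottom row. A binary counter, incremented in each column, supplies $\ell$ in the same way.
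\item Successive rows hold successive configurations of $M$, run on $k$, $\ell$ and the four words. The number $k$ is supplied by $C\log k$ extra states. The machine must have accepted by the top row. There are two accepting states. For the second, the top-row tile that holds the head has two versions, so the block has a \emph{free bit}.
\end{enumerate}
A block is determined by $\ell$, its words, and its free bit if it has one.

Put $r=\lceil\frac12\log k\rceil$ and $\kappa=20r$. A \emph{digit} is an element of $\mathbb F_2^r$. The machine writes its output in the first $\kappa$ tape cells and parks its head beyond them. The output is either empty, or consists of an orientation $o$ in the first cell and six digits in fixed groups of cells. The groups are separated from each other and from both ends.

Suppose that the words begin with $\kappa$ zeros, and that their lengths and the running time are below $\ell/2$. Then the upper left $\kappa\times\kappa$ corner of the block depends only on the output. For a given $o$, its boundary colors vary only on its lower side, where they show the bits of the digits.

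When the output is nonempty, we replace this corner by a \emph{display} with the same boundary colors. It consists of new \emph{special} tiles, which record $o$ and their place in the display, as do its inner colors. A special tile directly above an output bit also records that bit and is called a \emph{bit tile}. All other tiles are \emph{ordinary}. We force the replacement by deleting the ordinary upper left corner tiles whose tape symbol is an orientation. Every block still encodes an accepting run, and its display shows the output. For fixed $M$, the size of $\mc W$ is polynomial in $\log k$.

\subsection*{Step 2: Masking the Computation}
\begin{lemma}\label{lem:mask}
There are a set of chips, a power of two $P$, and a $P\times P$ array of chips for each tile, with the following properties. Both $P$ and the number of chips are polynomial in $|\mc W|$.
\begin{enumerate}
\item[(a)] Arrays match exactly when their tiles do. Away from a margin of width $P$, every correctly matched square of chips splits uniquely into arrays.
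\item[(b)] All arrays of ordinary tiles contain each chip the same number of times.
\item[(c)] The multiset of colors along a side of an array depends only on whether that side is horizontal or vertical.
\item[(d)] A chip in the array of a special tile determines that tile and its own place in the array.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Encode tiles and colors in a group $G=\mathbb F_2^g$ of least possible size, and put $Q=|G|^3$. Let $\eta:\mathbb Z\to G^3$ have period $Q$ and be bijective on a period. An array consists of $2Q\times2Q$ \emph{cells} of $8\times8$ chips, so $P=16Q$.

Cell $(i,j)$, with $i,j$ taken modulo $2Q$, has a secret $\sigma=(\tau,c,c')$. Here $\tau$ is the tile, $c$ is the color of its nearer vertical side, and $c'$ is that of its nearer horizontal side. Thus $\sigma$ is constant on each quadrant. The cell stores only
\[
v=\sigma+\eta(i)+\eta(j).
\]
Two rules characterize such secrets.
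\begin{itemize}
\item Cells $(i-1,j)$ and $(i,j)$ agree in $c$ if $i=0$, in $\tau$ and $c'$ if $i=Q$, and in all components otherwise. The transposed rule holds vertically.
\item In cell $(0,0)$, $\tau$ is an ordinary tile with west color $c$ and south color $c'$. In cell $(Q,Q)$ the same holds for east and north.
\end{itemize}

Every chip and color records its place in the cell, written (column, row). Row and column 2 carry $i$, and row and column 6 carry $j$. These values pass to neighboring cells with the proper increments. Row 4 carries $v$ in columns 2--8, and column 4 carries $v$ in rows 1--6.

Chip $(2,4)$ knows $i$ and $v$. It sends west those components of $v+\eta(i)+\eta(i-1)$ that must agree, and chip $(8,4)$ of the western cell compares them with its own $v$. Chip $(4,6)$ does the same northward, using $j$, and the comparison is made in chip $(4,1)$ of the northern cell. This enforces the first rule.

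Chip $(2,4)$ also passes up a bit $\chi(i,v)$. For $i\in\{0,Q\}$ it says whether $v$ passes the test of the second rule, and otherwise it is $1$. Chip $(2,6)$ passes down a flag saying whether $i=j$. Chip $(2,5)$ requires $\chi=1$ when the flag is set. Since $v=\sigma$ when $i=j$, this enforces the second rule.

For fixed $i$, the value $v$ runs twice through $G^3$ as $j$ varies, and symmetrically for fixed $j$. Every chip other than $(2,5)$ is a function of $(i,v)$, of $(j,v)$ or of $(i,j)$, so its count does not depend on the tile. Chip $(2,5)$ holds $i$, $\chi$ and the flag. For each $i$, the number of cells with $\chi=1$ is fixed, and exactly one cell is flagged, which has $\chi=1$. This proves (b).

The colors along a side show only positions and the side color of the tile plus a mask. The mask is equidistributed along the side. This gives (a) and (c).

For a special tile, build the array in the same way, as if it passed the tests. Then mark each chip and each inner color with the tile and its place. A marked chip forces its whole array, so (a) and (c) persist and (d) holds.
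\end{IEEEproof}

\subsection*{Step 3: Letters and Energy}
Let $w$ be the least power of two above $C_0\kappa^2P^2$, where $C_0$ is a large absolute constant, and let $W=wP$. A chip is drawn as a $w\times w$ square of \emph{base letters}. Each base letter records its place in the square. An interior pixel also records the chip, a side pixel records the color of that side, and a corner pixel records nothing more. Ordinary tiles are drawn in this way.

A display keeps its base letters only on its outermost \emph{ring} of pixels. At the center of a chip near its middle we mark two adjacent pixels with orientation $o$. They form the \emph{hole}, which will hold two letters $a,b$. The six pixels adjacent to the hole are \emph{readers}.

From each reader a path of pixels, called a \emph{ray}, leads to one group of bit tiles and crosses the group along a pixel row interior to its chips. The reader belongs to its ray. We choose the rays disjoint, each with an even number of pixels, at distance at least $w/3$ from the ring, and avoiding the other groups. The rays and groups of $a$ touch those of $b$ only at the two pairs of adjacent readers. The rays carry digits $a_1,a_2,a_3$ and $b_1,b_2,b_3$, assigned so that the adjacent readers carry $(a_1,b_2)$ and $(a_2,b_1)$. The output lists the digits in the order in which the rays arrive.

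Every pixel $p$ of the display outside the ring and the hole gets a \emph{display letter} $(o,p,v)$. On a ray, $v$ is the digit of the ray. Elsewhere in the $j$th bit tile of a digit, $v$ is that digit with all bits but the $j$th set to zero. Otherwise $v=0$. A display letter determines the base letter it replaces, which we call its \emph{base}. A base letter is its own base.

Identify $\mc A$ with the first $k$ pairs $a=(a_1,a_2)$ of digits in lexicographic order, and put $a_3=a_1+a_2$. Distinct letters then differ in at least two of their three digits. At least $\sqrt k/2-1$ values of $a_1$ occur with every $a_2$. Give each $(o,p)$ its own such value $h_{o,p}$, and identify $(o,p,v)$ with $(h_{o,p},v)$. Identify the base letters of unmarked chips with other elements of $\mc A$. There is room for large $k$, since $\kappa$, $W$ and the number of chips are polynomial in $\log k$.

An oriented pair of letters is \emph{free} if it occurs in one of three places: in the drawing of an unmarked chip, across matching sides of two unmarked chips, or on an edge not touching the hole in a display with arbitrary digits. A \emph{reading pair} is a reader's letter with digit $v$ together with, on its hole side, any letter whose corresponding digit is $v$. A reader's letter forms no free pair on its hole side.

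Free pairs cost $0$, reading pairs cost $1$, and all other pairs cost $3$. An edge is \emph{costly} if its pair is not free. Let $E_0$ be the total cost. Fix one chip of the display away from the rays, the bit tiles and the hole. Let $Z$ count the pixels whose letter is a display letter from the interior of that chip, for either $o$. Define
\[
E=E_0-\frac{8Z}{(w-2)^2}.
\]
This is a rational linear function of the pair counts.

Count with each pixel the edges to its right and above it. The letter just across a side is determined by the color of that side. So by Lemma~\ref{lem:mask}(b), all ordinary tiles have the same count vector $t_0$, and $E(t_0)=0$. Let $\kappa^2t_0+V(o,a,b)$ be the count vector of the display that shows $a,b$ with their digits. By Lemma~\ref{lem:mask}(c), $V(o,a,b)\in\mathbb V$.

If $J\in\{0,1,3\}$ is the cost of the pair in the hole, then $E_0(V)=6+J$. Also $E(V)=J-2-8j/(w-2)^2$ for some $j\in\{0,1,2\}$. Thus $E(V)$ takes at most nine values, all in $[-3,3]$, and it takes both signs.

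\subsection*{Step 4: The Displays Span All Directions}
\begin{lemma}\label{lem:span}
The vectors $V(o,a,b)$ span $\mathbb V$.
\end{lemma}
\begin{IEEEproof}
Only three edges of a display depend on both $a$ and $b$. Hence
\[
V(o,a,b)=e^o_{ab}+Ke^o_{ab}+F_o(a)+G_o(b),\qquad
Ke^o_{ab}=e^o_{(h,a_1),(h',b_2)}+e^o_{(h'',a_2),(h''',b_1)},
\]
where $h,h',h'',h'''$ depend only on $o$. Let $\mathbb V_0\subset\mathbb V$ be the subspace with zero marginals. The span contains $(I+K)\mathbb V_0$.

For $X\in\mathbb V_0$, each of the terms of $KX$ has zero marginals and is supported on pairs of letters with fixed first digits. On such pairs, the first term of $K$ depends only on $b$ and the second only on $a$. Therefore $K^2X=0$, and the span contains $\mathbb V_0$.

It remains to show that a function $\alpha:\mc A\to\mathbb R$ that annihilates the marginals of all $V(o,a,b)$ is constant. Fix $o$ and $b$. The letter counts of the ring are constant by Lemma~\ref{lem:mask}(c). Let $Y_i$ be the set of pixels whose display letter depends on $a_i$. The letter at $p\in Y_i$ is $(h_{o,p},g_pa_i)$, where $g_p$ is the identity or a coordinate projection. Thus
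\[
\alpha(a)+\Psi_1(a_1)+\Psi_2(a_2)+\Psi_3(a_3)=\text{const},\qquad
\Psi_i(v)=\sum_{p\in Y_i}\alpha(h_{o,p},g_pv).
\]
Substituting the first identity into the second gives, for $i=1,2,3$,
\begin{equation}\label{eq:fourier}
\Psi_i(v)+\sum_{p\in Y_i}\big[\Psi_2(g_pv)+\Psi_3(h_{o,p}+g_pv)\big]=\text{const}.
\end{equation}

Each map $g$ occurs an even number of times in $Y_i$. Indeed, a ray has an even number of pixels, and each bit tile contributes $W^2-2W$ others. Expand~\eqref{eq:fourier} for $i=2,3$ in the characters of $\mathbb F_2^r$. A character composed with $g_p$ is a character, and a translation changes only its sign. So the nonconstant Fourier coefficients of $\Psi_2,\Psi_3$ solve a homogeneous integer system whose matrix is the identity modulo $2$. They therefore vanish. By~\eqref{eq:fourier}, $\Psi_1$ is also constant, and hence so is $\alpha$.
\end{IEEEproof}

Choose a basis $V_1,\dots,V_d$ among these vectors that includes one with $E>0$ and one with $E<0$. Two such vectors are independent, because $E_0>0$ on both. Since $E$ is rational, there are linear coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ on $\mathbb V$ such that
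\[
\textstyle\sum_i\mathbb ZV_i=\mathbb Z^{d-1}\times\mathbb Z,\qquad E=\gamma z,\qquad\gamma>0.
\]
The open cone generated by the $V_i$ contains a point $(y_*,0)$, and $y_*\ne0$. For an image $x$, let $(y(x),z(x))$ be the coordinates of $T(x)-(n/W^2)t_0$.

\subsection*{Step 5: The Machine}
By the recursion theorem, a machine can print its own description and then run any prescribed algorithm on it~\cite[Sec.~6.1]{Sip}. Our machine $M$ does so, and carries out Steps 1--4 for $(M,k)$, making every choice by a fixed search. This takes a time that depends only on $k$. The machine itself does not depend on $k$, so the steps succeed for all large $k$.

For $n$ a power of four, define
\[
\nu=\lfloor n^{1/(d+1)}\rfloor,\qquad\beta_n=\nu^d,\qquad U_n=\frac{\nu}{(\log n)^{2d}},\qquad S_n(u)=\beta_n\Big(2u-\frac{u^2}{U_n}\Big).
\]
A \emph{plan} $\pi$ consists of a block side $\ell$, a power of two $L'=m\ell W$ with $m$ an integer, and integers $N_1,\dots,N_d\ge0$ with sum at most $m^2$. Put
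\[
n'=L'^2,\qquad(y,z)=\sum_iN_iV_i,\qquad u=z-\frac{|y|^2}{n'},\qquad s=\lfloor S_{n'}(u)\rfloor.
\]
We require $0\le u\le U_{n'}$ and $s\le m^2$.

The machine accepts only if the south and west words canonically encode a plan, with the correct $\ell$, and an address $(i,j)\in(\mathbb Z/m\mathbb Z)^2$. The east and north words must encode the same plan with addresses $(i+1,j)$ and $(i,j+1)$. Number the addresses $1,\dots,m^2$ along a path that snakes through the rows. The first $s$ addresses get a free bit.

Exactly $N_i$ addresses output the display of $V_i$, and the rest output nothing. The outputs are spread evenly as follows. Take a binary tree whose leaves are the $d+1$ outputs, such that the outputs with each value of $E$ form a subtree rooted at depth at most $4$. Suppose that a node is to receive $A$ addresses and its left child $A'$. Then its $q$th address goes left exactly when $\lfloor qA'/A\rfloor>\lfloor(q-1)A'/A\rfloor$.

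In any initial segment of addresses, the number that reach a node of depth $h$ is within $h$ of its proportional share. Hence, over any interval of addresses,
\begin{equation}\label{eq:disc}
\sum\Big(V_{\rm output}-\frac{(y,z)}{m^2}\Big)\ \text{ has norm $O(1)$, and $|E|\le C$ on it.}
\end{equation}
Here $V_{\rm output}=0$ for the empty output. The sum over all $m^2$ addresses is zero.

For fixed $k$, the machine only does arithmetic on numbers of $O(\log n')$ bits. So for large $n'$ its running time is below $(\log n')^{c}$, where $c$ is absolute. We take $k_0$ large enough that $d>\max(4c,10)$.

\subsection*{Step 6: Breaking the Rules Does Not Pay}
\begin{lemma}\label{lem:stab}
Let $L$ be a large power of two. To every image $x$ we can associate an integer $f\ge0$ and a partial tiling of the torus of side $L/W$. Its tiles correspond to disjoint $W\times W$ squares of pixels, with adjacent tiles side by side. The following hold.
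\begin{enumerate}
\item[(a)] All but $O(f)$ pixels lie in an ordinary tile or in the display of a block, and agree with its drawing.
\item[(b)] If $y_\bl,z_\bl,m_\bl$ refer to the plan of block $\bl$, then
\[
y(x)=\sum_\bl\frac{y_\bl}{m_\bl^2}+O(f),\qquad
z(x)\ge\sum_\bl\frac{z_\bl}{m_\bl^2}+\frac f{20\gamma}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Decoding.} Cut the torus into fixed $W\times W$ squares. Call a square \emph{quiet} if the concentric window of side $9W$ has fewer than $w/4$ costly edges, and \emph{blank} otherwise. Let $D$ be the number of blanks.

In a quiet window, fewer than $w/4$ rows and columns contain a costly edge. The others cross one another, so their bases define a single grid of mesh $w$ and a single chip in each grid square. Adjacent chips share such a row or column, and therefore match. By Lemma~\ref{lem:mask}(a), the chips form arrays. Assign to the quiet square the tile whose lower left pixel lies in it.

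Neighboring quiet windows give the same decoding on their overlap. So we obtain a partial tiling as stated, which leaves at most $9DW^2$ pixels uncovered.

Within a decoded chip, a row or column without a costly edge has the correct bases, because it crosses one of the lines used in decoding. Thus a pixel with a wrong base has a costly edge in both its row and its column of the chip.

\emph{Corners and sides.} Start at a tile with walls above and to its left. Walk right until a wall or a blank, and from each tile visited walk down until a wall or a blank. If no blank is met, the tiles visited form a block. Otherwise the starting tile can be recovered from the blank, by walking left to a wall, or up to a wall and then left to a wall.

The same holds for the other three kinds of corner. So at most $8D$ corner tiles lie outside blocks. From a special tile, walking toward the corner of its display leads to a blank or to a corner tile. So at most $C\kappa^2D$ special tiles lie outside blocks.

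Since walls continue straight, adjacent blocks share a whole side. They then have the same plan and adjacent addresses. If a side of a block is not shared, the square across from its end tile is a blank or a corner outside all blocks. So at most $CD$ sides are unshared.

\emph{Displays.} Call the display of a block \emph{clean} if its hole and readers agree with its drawing. We claim that otherwise the edges inside it cost at least $10$.

Suppose they cost at most $9$. Call a pixel inside the ring \emph{placed} if it carries a display letter with the correct $o$ and $p$. The hole is never placed. An edge between a placed and an unplaced pixel is costly. Outside the hole, an interior pixel of a chip that has the correct base is placed. Hence the rows and columns without costly edges, which are all but at most nine, consist of placed pixels. Every component of unplaced pixels therefore has width and height at most $9$. If it meets a ray or the hole, it is far from the ring, and all its boundary edges are costly.

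Suppose that the component of the hole is larger than the hole. Its perimeter is even and at least $8$, hence exactly $8$. So it has three pixels or is a $2\times2$ square. It then has a pixel outside the hole with two boundary edges. Placed readers face only the hole, and that pixel reads on at most one side. So one of these two edges costs $3$, and the total is at least $10$, a contradiction.

Thus the hole is a component, and its boundary costs at least $6$. Another component meeting a ray would add at least $4$, so all ray pixels are placed. A ray cannot carry the same wrong digit throughout, because it has pixels with correct bases in each of its bit tiles. Hence a wrong digit at a reader forces an edge of cost $3$ along its ray.

A wrong digit of a hole letter either forces such an edge or raises the cost of its reading edge from $1$ to $3$. A wrong letter has two wrong digits, which would give a total of at least $10$. So the hole is correct. A wrong reader would now give a total of at least $11$. This proves the claim.

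\emph{Faults.} A \emph{fault} is a costly edge that does not touch the hole of a clean display. Let $f$ be the number of faults. Let $V_\bl$ be the output vector of block $\bl$. A correctly drawn display costs at most $9$, while an unclean one contains faults of total cost at least $10$. Hence
\begin{equation}\label{eq:E0}
E_0(x)\ge\sum_\bl E_0(V_\bl)+\frac f{10}.
\end{equation}
A window contains at most $C$ costly edges that are not faults, and an edge lies in at most $81$ windows. Therefore
\begin{equation}\label{eq:D}
D\le Cf/w.
\end{equation}

Consider a decoded pixel with a wrong base that is not in the hole of a clean display. Its row or its column of the chip contains a fault. So there are at most $wf$ such pixels. Adding the uncovered pixels and the special tiles outside blocks gives
\begin{equation}\label{eq:Z}
Z(x)\le\sum_\bl Z(V_\bl)+wf+C\kappa^2W^2D\le\sum_\bl Z(V_\bl)+C\kappa^2P^2wf.
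\end{equation}

Now take an ordinary tile, or the display of a block, that contains no fault. Its bases are correct outside the hole. A display letter propagates along free pairs to the interior of its chip, where the base identifies $o$ and $p$. So display letters occur exactly where they should, with the correct bits. A display without faults is clean, so its hole and rays are correct too. Together with~\eqref{eq:D}, this proves (a). It follows that
\begin{equation}\label{eq:type}
(y(x),z(x))=\sum_\bl V_\bl+O(f).
\end{equation}

\emph{Runs.} Split the blocks into maximal runs of adjacent blocks with consecutive address numbers. A run that does not contain all $m^2$ addresses ends at an unshared side, so there are at most $CD$ such runs. By~\eqref{eq:disc}, replacing each $V_\bl$ by $(y_\bl,z_\bl)/m_\bl^2$ changes the sum by $O(D)$, and changes its energy by at most $CD$. With~\eqref{eq:type}, this gives the formula for $y(x)$. With~\eqref{eq:E0}--\eqref{eq:Z}, it gives
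\[
E(x)\ge\gamma\sum_\bl\frac{z_\bl}{m_\bl^2}+f\Big(\frac1{10}-\frac{C\kappa^2P^2}{w}\Big).
\]
The last factor is at least $1/20$ when $C_0$ is large.
\end{IEEEproof}

\subsection*{Step 7: Many Distinguishable Sources}
Let $L$ be a large power of two, and write $\beta,U,S$ for $\beta_n,U_n,S_n$. Let $\ell_0$ be the least power of two above $2(\log n)^c$, and let $m_0=L/(\ell_0W)$.

Fix small constants $0<\epsilon'\ll\epsilon$ that depend on $k$. A \emph{target} is a point $(y_0,z_0)\in\mathbb Z^d$ with
\[
\|y_0-\epsilon m_0^2y_*\|_\infty\le\epsilon'm_0^2,\qquad u_0:=z_0-|y_0|^2/n\in[U/4,U/2].
\]
Here $z_0=o(m_0^2)$. So a target equals $\sum_iN_iV_i$ for integers $N_i\ge0$ with sum at most $m_0^2$. Also $S(u_0)\le\beta U\le m_0^2$. Every target thus comes from a plan with $\ell=\ell_0$ and $L'=L$, and $M$ has time to accept this plan at every address. Varying the free bits gives at least $2^{S(u_0)-1}$ images with coordinates $(y_0,z_0)$.

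\emph{Most targets are isolated.} Put $\Lambda=(d+4)\log n$. Call a target \emph{isolated} if every other $(y,z)\in\mathbb Z^d$, with $u=z-|y|^2/n$, satisfies
\begin{equation}\label{eq:iso}
\frac\beta U(u-u_0)^2+\frac\beta n|y-y_0|^2>\Lambda.
\end{equation}
Let $\rho=\sqrt{\Lambda n/\beta}$ and $\delta=\sqrt{\Lambda U/\beta}=o(1)$. If~\eqref{eq:iso} fails, then $\Delta=y-y_0$ satisfies $0<|\Delta|\le\rho$, and $(2\langle y_0,\Delta\rangle+|\Delta|^2)/n$ is within $\delta$ of an integer.

Fix $\Delta$ and a coordinate with $\Delta_i\ne0$. As $y_{0,i}$ runs through its $H\asymp m_0^2$ values, this expression moves in steps of $\zeta=2|\Delta_i|/n$. It is within $\delta$ of an integer at most $(H\zeta+2)(2\delta/\zeta+1)$ times. This is a fraction $O(\ell_0^2(\delta+\rho/n))$ of the values. Summing over $\Delta$, the fraction of targets that are not isolated is
\[
O\big(\ell_0^2\rho^{d-1}(\delta+\rho/n)\big)=O\big((\log n)^{2c-d/2}\big)=o(1).
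\]
The number $\mc N$ of isolated targets is therefore of order $m_0^{2(d-1)}U$. Since $d-1+\frac1{d+1}=\frac{d^2}{d+1}$,
\begin{equation}\label{eq:N}
\log\mc N=\frac{d^2}{d+1}\log n-O(\log\log n).
\end{equation}

\emph{A source for each isolated target.} Put $B=S'(u_0)\in[\beta,3\beta/2]$ and
\[
\mc E(x)=z(x)-\frac{2\langle y_0,y(x)\rangle}{n}+\frac{|y_0|^2}{n}.
\]
Give the image $x$ the weight $2^{-B\mc E(x)}$. The normalized weights form a source in $\mc P^d$. Images with coordinates $(y_0,z_0)$ have total weight at least $2^{\omega_0-1}$, where
\[
\omega_0=S(u_0)-Bu_0=\beta u_0^2/U\ge\beta U/16.
\]
We show that all other images together weigh much less.

For a plan $\pi$, define
\[
\mc E_\pi=\frac n{n'}u+n\Big|\frac y{n'}-\frac{y_0}n\Big|^2\ge0,\qquad\omega_\pi=\frac n{n'}s-B\mc E_\pi.
\]
If $L'<L$, then $s\le2\beta_{n'}u\le\beta u$, so $\omega_\pi\le0\le\omega_0-\Lambda$. If $L'=L$, then
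\[
\omega_\pi\le\omega_0-\frac\beta U(u-u_0)^2-\frac Bn|y-y_0|^2.
\]
Thus every plan with $L'\le L$ has $\omega_\pi\le\omega_0$. By~\eqref{eq:iso}, it has $\omega_\pi\le\omega_0-\Lambda$ unless $L'=L$ and $(y,z)=(y_0,z_0)$. There are at most $n^{d+1}$ such plans.

Apply Lemma~\ref{lem:stab} to an image $x$. Let $g$ be the number of squares of the tile torus that lie outside blocks. Since $|y_0|/n\to0$, the error in $y(x)$ is absorbed by the term $f/(20\gamma)$. Distributing $|y_0|^2/n$ evenly over the squares and completing the square in each block gives
\begin{equation}\label{eq:key}
\mc E(x)\ge\frac f{40\gamma}+gW^2\frac{|y_0|^2}{n^2}+\sum_\bl\frac{\ell_\bl^2W^2}{n}\,\mc E_{\pi(\bl)}.
\end{equation}
All terms are nonnegative, and $|y_0|/n\ge(\log n)^{-O(1)}$.

Since $B\ge n^{0.9}$, the images with $\mc E(x)>n^{1/3}$ have total weight at most $k^n2^{-Bn^{1/3}}\le1$.

For any other image, \eqref{eq:key} gives $g=o(L)$. So all but $g$ rows of tiles, and at least one column, lie entirely in blocks. The blocks that meet these lines are connected through shared sides. They have a common plan $\pi$ and consistent addresses. As a row closes up around the torus, $L'$ divides $L$.

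These blocks cover at least a fraction $1-gW/L$ of the area. By~\eqref{eq:key}, we first get $\mc E_\pi\le2n^{1/3}$, and then
\begin{equation}\label{eq:gap}
\mc E(x)\ge\mc E_\pi+(f+g)\,n^{-0.1}.
\end{equation}

By Lemma~\ref{lem:stab}(a), the image is determined by $\pi$, a translation, the free bits, and the positions and contents of $O(f+g)$ rows of pixels. So for given $\pi$ and $j=f+g$, there are at most
\[
n\,2^{(n/n')s+O(jL)}
\]
images. We have $Bn^{-0.1}\ge n^{0.8}$, while $L=n^{1/2}$. By~\eqref{eq:gap}, the images with plan $\pi$ and $j\ge1$ therefore have total weight at most $n2^{\omega_\pi-L}$. Those with $j=0$ have coordinates $(n/n')(y,z)$ and total weight at most $n2^{\omega_\pi}$.

Altogether, the images whose coordinates differ from $(y_0,z_0)$ weigh at most
\[
1+n^{d+2}\,2^{\omega_0}\big(2^{-\Lambda}+2^{-L}\big)\le\frac{2^{\omega_0-1}}{n}.
\]
So each of the $\mc N$ sources produces its own target with probability at least $1-1/n$.

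Take the uniform prior on these sources. Fact~\ref{fact:cap} and Fano's inequality give $\bar R_n\ge(1-1/n)\log\mc N-1$. With~\eqref{eq:N} and Theorem~\ref{thm:upper}, this proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\end{document}
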